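# Criteria to Estimate *A Posteriori* Probabilities in Multiclass Problems: Savage's Formula Without Mean Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—The known characterizations of the cost functions that estimate *a posteriori* probabilities assume that outputs are compared through a mean cost. We remove this assumption. Consider any function of the output and the class distribution that is continuous in each variable and is minimized only by the true probabilities. Suppose that two outputs which tie under two distributions also tie under their average. We prove that, with three or more classes, this criterion ranks all outputs exactly as the mean of a cost generated by a strictly concave function does. Every other criterion has a spurious local minimum or exhibits Simpson's paradox on finite training sets. The result extends to networks with fewer outputs and to infinitely many classes. It is false for two classes, and false without continuity in the output.**

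***Index Terms*—Bregman divergences, pattern classification, probability estimation, proper scoring rules.**

## I. Introduction

AVERAGE is a word borrowed from maritime trade, where it named the damage to a cargo and, later, the share of that loss charged to each merchant. Learning theory keeps the custom: every sample is charged a cost, and a machine is judged by the mean. Yet choosing between two outputs only requires a way of telling the better from the worse. Distances to a soft label, quantiles of the error, and means penalized by variances all do this without being mean costs.

Cid-Sueiro *et al.* [1] call a cost *strict sense Bayesian* (SSB) when its mean is minimized only by the *a posteriori* probabilities. Their main theorem describes the smooth SSB costs through the tangent planes of a single function. The formula goes back to McCarthy [2] and Savage [3]. Gneiting and Raftery [4] give it without smoothness, Frongillo and Kash [5] for nonconvex domains and general statistics, and Waggoner [6] for infinite costs. In all these results the criterion is affine in the distribution by hypothesis. Versions for risk-averse agents [7] also fix its form in advance, and the characterizations of Bregman divergences in [8], [9] rest on averages of its numerical values.

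The closest earlier work comes from decision theory. Gilboa and Schmeidler [10], [11] derive an additive representation for rankings that are preserved when data sets are merged, a condition akin to Grandmont's intermediate preferences [12]. They need a *diversity* axiom, by which any four alternatives appear in all 24 orders. This excludes even the quadratic cost and the cross entropy, for which the midpoint of two outputs is never worse than both. O'Callaghan [13] and Perea [14] replace diversity by further axioms that make the comparisons among three and four alternatives compatible.

This paper shows that multiclass probability estimation needs neither diversity nor these substitutes. Continuity in the output forces the compatibility, and the merging condition need only be imposed on ties. Thus the formula of [1] holds, up to an increasing change of scale, with no assumption of linearity or differentiability.

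As in [1], the analysis is conditional on the observation, and the network is taken to be able to produce any output. We do not study how a criterion is aggregated over different observations.

Section II gives the definitions and Section III the main theorem. Section IV treats other targets, and Section V shows the limits of the result. Section VI discusses an example and the method, and Section VII concludes.

## II. Problem Formulation

Let $S=\{y\in\mathbb R^L : y_i\ge 0,\ \sum_i y_i=1\}$. For a given observation, the network produces an output $y\in S$. The target $d$ is the $i$th unit vector with *a posteriori* probability $p_i$. Both $y$ and $p$ range over a convex set $P\subseteq S$ with nonempty interior relative to $S$. The usual choices are $S$ itself and its interior, where the cross entropy is finite.

A cost $C(y,d)$ has mean $E_c(y,p)=E\{C(y,d)\}$. By [1, Th. 1], a smooth cost is SSB iff

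$$C(y,d)=v(y)+\nabla v(y)^T(d-y) \tag{1}$$

with $v$ strictly concave. (We use the standard terminology; such functions are called convex in [1].) We replace $E_c$ by an arbitrary function.

*Definition 1—SSB Criterion:* A *criterion* is a function $\Phi:P\times P\to\mathbb R$ that is continuous in each variable separately. It is *SSB* if $\Phi(p,p)<\Phi(y,p)$ whenever $y\ne p$. A *spurious minimum* is a local minimizer $y\neq p$ of some $\Phi(\cdot,p)$, strict or not.

Write

$$\Delta_{yz}(p)=\Phi(y,p)-\Phi(z,p). \tag{2}$$

We say that $y$ is *better* than $z$ at $p$ if $\Delta_{yz}(p)<0$, and that they *tie* at $p$ if $\Delta_{yz}(p)=0$. Merging two training sets mixes their class frequencies, which suggests the next definition.

*Definition 2—Ties and Reversals:* A criterion *preserves ties* if, for all $y,z,p,q$,

$$\Delta_{yz}(p)=\Delta_{yz}(q)=0\quad\Longrightarrow\quad \Delta_{yz}\Big(\frac{p+q}{2}\Big)=0. \tag{3}$$

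It has a *reversal* if some $y$ is better than some $z$ at $p$ and at $q$, while $z$ is better than $y$ at a point of the segment $[p,q]$.

*Definition 3—Equivalence:* Functions $\Phi$ and $\Psi$ are *equivalent* if, for all $y,z,p$,

$$\Phi(y,p)\le\Phi(z,p)\iff\Psi(y,p)\le\Psi(z,p). \tag{4}$$

That is, $\Phi(y,p)=\psi_p(\Psi(y,p))$ with every $\psi_p$ strictly increasing.

## III. General SSB Criteria

*Theorem 1:* Let $L\ge3$ and let $\Phi$ be an SSB criterion. The following statements are equivalent.

- (a) $\Phi$ preserves ties.
- (b) $\Phi$ has no reversals and no spurious minima.
- (c) $\Phi$ is equivalent to the mean of a cost (1), with $v$ strictly concave and continuously differentiable on $P$.

*Proof:* See Appendix A. ■

Gradients are taken along the hyperplane $\sum_i y_i=1$. At boundary points they refer to the first-order expansion within $P$.

The new assertion is that the cost exists. Its uniqueness is standard [10], [13], and we recall the argument for later use. A *homothety* is a map $h\mapsto\lambda h+c$ on affine functions, with $\lambda>0$ and $c$ affine. Suppose that $C_y(p)$ and $\tilde C_y(p)$ are affine in $p$ and equivalent to $\Phi$. For $y\ne z$, the differences $C_y-C_z$ and $\tilde C_y-\tilde C_z$ have the same signs and take both, so

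$$\tilde C_y-\tilde C_z=\lambda_{yz}(C_y-C_z),\qquad\lambda_{yz}>0. \tag{5}$$

No three of the $C_y$ are collinear, because the middle one could never be strictly best. Adding (5) around a triangle therefore shows that its three factors agree. Hence $\lambda_{yz}$ is constant, and $\tilde C$ and $C$ differ by a homothety.

Homotheties preserve the form (1). Taking $\Phi=E_c$, for which (3) is automatic, we recover the formula of [1].

### A. Finite Training Sets

*Corollary 1:* Let $L\ge 3$, and let $\Phi$ be an SSB criterion without spurious minima that does not satisfy (c). There are outputs $y,z$ and two finite sets of labels such that $y$ is better at the class frequencies of each set, while $z$ is better at those of their union.

*Proof:* Theorem 1 gives a reversal at points $p$, $q$ and $tp+(1-t)q$. By continuity, $p$, $q$ and $t$ can be taken rational. Choose sets with frequencies $p$ and $q$ and with sizes in the ratio $t:(1-t)$. ■

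### B. Divergence Measures

The mean of (1) is equivalent to the Bregman divergence $v(y)+\nabla v(y)^T(p-y)-v(p)$, whose Voronoi cells are known to be convex [15]. Theorem 1 gives the converse.

*Corollary 2:* Let $L\ge3$ and let $\Phi$ be an SSB criterion. The cells

$$\{p:\Phi(y,p)\le\Phi(z,p)\text{ for all }z\in M\},\qquad y\in M,$$

are convex for every finite $M\subset P$ iff $\Phi$ is equivalent to a Bregman divergence.

*Proof:* For $M=\{y,z\}$, the tie set is the intersection of the two cells, so their convexity gives (a). Under (c), the cells are intersections of $P$ with half-spaces. ■

## IV. Other Targets

### A. Networks With Fewer Outputs

A network may be asked for a function $T(p)$ instead of $p$. Let $\Omega$ be a nonempty open convex subset of a finite-dimensional affine space, and let $Y\subseteq\mathbb R^k$ be open.

*Definition 4—Regular Target:* A map $T:\Omega\to Y$ is *regular* if it is continuous, open and onto, and each of its level sets is the intersection of $\Omega$ with an affine subspace.

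Examples are the identity, the mean of class codes that affinely span $\mathbb R^k$, and the conditional probabilities within a group of classes. Another is the normalization of a vector of positive class weights, which allows the criterion to depend on the total sample weight.

Definitions 1–3 apply to $\Phi:Y\times\Omega\to\mathbb R$, with $T(p)$ as the desired minimizer.

*Theorem 2:* Let $k\ge2$ and let $T$ be regular. Let $\Phi$ be separately continuous, with $\Phi(T(p),p)<\Phi(y,p)$ for all $y\ne T(p)$. Then each of (a) and (b) is equivalent to the following statement.

- (c′) There are affine functions $C_y$, depending continuously on $y\in Y$, such that $\Phi(y,p)$ is equivalent to $C_y(p)$.

*Proof:* See Appendix B. ■

On the simplex every affine function is the mean of a cost. The description in [5] of the costs that estimate $T$ therefore applies to all these criteria.

### B. Infinitely Many Classes

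*Theorem 3:* Let $P$ be a convex set of dimension at least two in any real vector space. Let $\Phi:P\times P\to\mathbb R$ restrict to an SSB criterion on every polytope in $P$. Then $\Phi$ preserves ties iff it is equivalent to a function $C_y(p)$ that is affine in $p$.

*Proof:* Such a function clearly preserves ties. For the converse, fix distinct $o,o'\in P$, and consider the polytopes in $P$ of dimension at least two that contain both. Appendix A applies to each of them. By (5), each has exactly one representation with $C_o=0$ and $C_{o'}(o)=1$. These representations therefore agree under inclusion. Every finite subset of $P$ lies in such a polytope, so together they define the required function. ■

## V. Role of the Hypotheses

The exclusion of spurious minima cannot be omitted from (b). For small $\epsilon>0$, the SSB criterion $\min\{\|y-p\|^2,\epsilon\}$ has no reversals. It is constant on open sets of outputs, so it does not satisfy (c).

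### A. Binary Problems

*Proposition 1:* Theorem 1 is false for $L=2$, and Theorem 2 is false for $k=1$.

*Proof:* Identify distributions with points of $(0,1)$, and let

$$\Phi(y,p)=\max\{2(y-p),\,p-y\}. \tag{6}$$

For $y<z$, $\Delta_{yz}(p)$ has the sign of $p-(y+2z)/3$. Thus $\Phi$ is SSB and preserves ties. An equivalent affine family would satisfy

$$C_y(p)-C_z(p)=m(y,z)\Big(p-\frac{y+2z}{3}\Big),$$

with $m>0$ additive over adjacent intervals.

For the points $y$, $y+s$, $y+2s$, evaluation at $p=y+4s/3$ gives $m(y+s,y+2s)=2m(y,y+s)$. Four consecutive intervals of length $s$ thus have weights $\mu,2\mu,4\mu,8\mu$ with $\mu>0$. The same relation for length $2s$ gives $12\mu=6\mu$, a contradiction. ■

### B. Discontinuous Criteria

Continuity in the output is unnecessary when the criterion is affine in $p$ [4]. By Theorem 1, affinity can be weakened to (3) when the criterion is continuous. The two relaxations cannot be combined.

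*Proposition 2:* For every $L\ge3$ there is a bounded function $\Phi:S\times S\to\mathbb R$ with the following properties.

1. It is continuous in $p$, and $y=p$ is its unique minimizer.
2. Every $\Delta_{yz}$ has the same sign as some affine function. In particular, ties are preserved and there are no reversals.
3. It is not equivalent to the mean of any cost.

*Proof:* See Appendix C. ■

## VI. Discussion

A simple example illustrates Corollary 1. Take the Hellinger criterion $\Phi(y,p)=1-\sum_i\sqrt{y_ip_i}$, with $y=(1,1,4)/6$ and $z=(1,1,1)/3$. Then $y$ is better than $z$ iff

$$\sqrt{2p_3}>\sqrt{p_1}+\sqrt{p_2}. \tag{7}$$

This holds for the class counts $(3,0,2)$ and $(0,3,2)$, and it is strictly reversed for their sum $(3,3,4)$. By Theorem 1, an SSB criterion without spurious minima can avoid such behavior only by ranking outputs as some cost (1) does.

The proof faces two difficulties. First, the hypotheses do not say that tie sets are hyperplanes, and tie sets with interior points must be ruled out. Second, the hyperplanes of three outputs need not meet inside the simplex, and then transitivity imposes no linear relation on them. Proposition 2 exploits exactly this freedom. The problem differs here from the lifting of affine diagrams in the whole space [16], [15]. It also differs from Busemann's theorem on flat bisectors [17], which starts from a metric.

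Some ingredients are borrowed. Locating an alternative from two reference alternatives is the construction of [10], [11], an instance of Desargues' theorem. Monotonicity along rays is familiar for proper scores [18], and the final gluing is a standard continuation argument. The new point is that continuity supplies suitable references for every pair of outputs, and makes the resulting local solutions rigid enough to be glued.

Equivalence holds observation by observation. If a network cannot reach the true probabilities, the transformations $\psi_p$ change how errors at different observations are traded. Equivalent criteria may then lead to different weights.

## VII. Conclusions

With three or more classes, the averaging assumption behind the SSB formula can be replaced by the preservation of ties. It can also be replaced by the absence of reversals and spurious minima. An affine representation follows likewise for every regular target of dimension at least two. Neither the dimension condition nor continuity in the output can be removed.

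A quantitative version remains open: we do not know whether a criterion with only small reversals must be close, in a suitable sense, to a mean cost.

## Appendix A
## Proof of Theorem 1

We use Theorem 2, whose proof is independent of this appendix. The argument is valid for any finite-dimensional convex set $P$ of dimension at least two. Let $\Omega$ be its relative interior.

Clearly (c) implies (a). Part A of Appendix B, with $T$ the identity, uses only the convexity of the domain and shows that (a) implies (b).

Assume (b). It then holds on $\Omega\times\Omega$, so Theorem 2 gives a continuous family $C_y$, $y\in\Omega$, equivalent to $\Phi$ there.

*Extension to the boundary.* Fix $y_0\in P\setminus\Omega$. For $p\in\Omega$, the ranges of $y\mapsto\Phi(y,p)$ and $y\mapsto C_y(p)$ on $\Omega$ are intervals, related by an increasing bijection. Since $\Phi(y,p)$ converges as $y\to y_0$, the value $C_y(p)$ has a limit in $[-\infty,\infty]$.

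Fix $z\in\Omega$. The points $p\in\Omega$ at which $y_0$ is better than $z$ form a nonempty open set. For each of them,

$$C_p(p)\le C_y(p)<C_z(p)$$

when $y$ is near $y_0$, so the limit is finite. Affine functions that converge on an open set converge coefficientwise. Thus $C$ has a limit at every point of $P$, and extends continuously to $P$.

*Equivalence on $P$.* For $y,z,p\in P$ we have

$$\begin{aligned}\Phi(y,p)<\Phi(z,p)&\ \Longrightarrow\ C_y(p)\le C_z(p),\\ C_y(p)<C_z(p)&\ \Longrightarrow\ \Phi(y,p)\le\Phi(z,p).\end{aligned} \tag{8}$$

Indeed, each strict inequality persists when $p$ is moved to a nearby $p'\in\Omega$, and then $y,z$ to nearby $y',z'\in\Omega$. Apply the equivalence on $\Omega$, let $(y',z')\to(y,z)$, and then let $p'\to p$.

For $p\in P$, neither $w\mapsto\Phi(w,p)$ nor $w\mapsto C_w(p)$ is constant on a nonempty open subset of $\Omega$. For the first function this follows from (b). For the second, take $w\ne p$ and a nearby $w'$ strictly between $w$ and $p$. The affine function $C_w-C_{w'}$ is negative at $w$ and positive at $w'$, hence positive at $p$.

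Suppose that $\Phi(y,p)<\Phi(z,p)$. The outputs $w\in\Omega$ with $\Phi(y,p)<\Phi(w,p)<\Phi(z,p)$ form a nonempty open set. By (8), they satisfy $C_y(p)\le C_w(p)\le C_z(p)$. Since $C_w(p)$ is not constant on this set, $C_y(p)<C_z(p)$. The same argument with the two functions exchanged gives the converse. This proves (4) on $P$.

*The formula.* Put $v(p)=C_p(p)$. Then $v(p)<C_y(p)$ for $y\ne p$, so $v$ is strictly concave. Since $(C_y-C_p)(y)\le0$ and $C$ is continuous,

$$0\le C_y(p)-v(p)\le (C_y-C_p)(p)-(C_y-C_p)(y)=o(\|p-y\|) \tag{9}$$

as $p\to y$. Hence $v$ is differentiable at $y$. Its gradient is the linear part of $C_y$, which is continuous in $y$. Therefore $C_y(p)=v(y)+\nabla v(y)^T(p-y)$, which is the mean of (1). ■

## Appendix B
## Proof of Theorem 2

Let $\mathcal A$ be the vector space of affine functions, with a Euclidean norm. The symbol $p_y$ denotes a point of $T^{-1}(y)$. For $y\ne z$,

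$$\Delta_{yz}(p_y)<0<\Delta_{yz}(p_z). \tag{10}$$

The open set $Y=T(\Omega)$ is connected. Since $k\ge2$, it stays connected after the removal of finitely many points, and $\{(y,z)\in Y^2:y\ne z\}$ is connected as well.

### A. The Easy Implications

Clearly (c′) implies (a). Assume (a). Each tie set is closed and contains its midpoints, so it is convex.

The set $\{\Delta_{yz}\le0\}$ is convex too. Otherwise some segment would have $\Delta_{yz}\le 0$ at its ends and $\Delta_{yz}>0$ at an inner point, and that point would lie between two ties. Thus there are no reversals.

Let $y\ne T(p)$. Take $m$ strictly between $p$ and $p_y$, and put $z=T(m)$. Then $z\ne y$, since otherwise the level set of $y$ would contain $p$. We have $\Delta_{yz}(p_y)<0<\Delta_{yz}(m)$, so convexity forces $\Delta_{yz}(p)>0$. As $m\to p_y$ we get $z\to y$. Hence $y$ is not a local minimizer at $p$, which proves (b).

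From now on we assume (b).

### B. Tie Sets Are Hyperplanes

*Lemma 1:* For $y\ne z$ there is a unique unit vector $h_{yz}\in\mathcal A$ with $\operatorname{sign}h_{yz}=\operatorname{sign}\Delta_{yz}$ on $\Omega$. It is continuous in $(y,z)$, and $h_{zy}=-h_{yz}$.

*Proof:* Call a nonzero $h\in\mathcal A$ a *separator* of $(y,z)$ if $h\Delta_{yz}\ge0$ on $\Omega$. Call the pair *thin* if its tie set has empty interior.

*Step 1: Elementary facts.* A nonzero affine function takes both signs near each of its zeros. So a separator has the strict sign of $\Delta_{yz}$ wherever $\Delta_{yz}\ne0$. By (10), positive combinations of separators are nonzero, and hence are separators. If $(y_i,z_i)\to(y,z)$ with $y\neq z$, every limit of unit separators of $(y_i,z_i)$ is a separator of $(y,z)$.

*Step 2: Every pair has a separator, unique up to scale if the pair is thin.* Fix $y$ and a ball $O\subset\Omega$. The outputs that tie with $y$ throughout $O$ form a closed set. This set has empty interior, because otherwise there would be spurious minima. Using countably many balls, we conclude that the $z$ for which $(y,z)$ is not thin form a meager set.

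Let $(y,z)$ be thin, and let $G_-$ and $G_+$ be the open sets where $\Delta_{yz}$ is negative and positive. They are nonempty, and their union is dense in $\Omega$. Take $p,q\in G_-$ and $m\in[p,q]$. Small translates of $[p,q]$ still have their ends in $G_-$. As there are no reversals, a ball around $m$ misses $G_+$, so $m\in\overline{G_-}$.

Hence $\overline{G_-}$ is convex, and likewise $\overline{G_+}$. Their interiors are disjoint, because $G_-$ and $G_+$ are disjoint open sets. A separating hyperplane gives a separator. By Baire's theorem and Step 1, every pair has one.

If $h,h'$ are separators of a thin pair, the open set $\{hh'<0\}\cap\Omega$ consists of ties and so is empty. Since $h$ changes sign in $\Omega$, it follows that $h'$ is a positive multiple of $h$.

*Step 3: If $y\neq z$ tie at $p$, some separator vanishes at $p$.* Suppose not. By Step 1, all separators have the same strict sign at $p$. Exchanging $y$ and $z$ if necessary, we take it to be positive. By Step 1 and compactness, the separators of $(y',z)$ are also positive at $p$ for all $y'$ near $y$. Thus

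$$\Phi(y',p)\ge\Phi(z,p)=\Phi(y,p).$$

By (b), $y=T(p)$. This is impossible, since $y$ ties with $z$ at $p$.

In particular, for a thin pair, $\Delta_{yz}$ has exactly the sign of its separator. We also obtain the following fact.

**(F)** If $y\ne T(q)$, every neighborhood of $y$ contains outputs better than $y$ at $q$ and outputs worse than $y$ at $q$.

Better outputs exist by (b). For worse ones, take $m$ slightly beyond $p_y$ on the ray from $q$, and put $w=T(m)$. Regularity gives $w\ne y$. Every separator $h$ of $(y,w)$ satisfies $h(p_y)<0<h(m)$, hence $h(q)<0$. So $\Delta_{yw}(q)\le0$, and Step 3 excludes equality.

*Step 4: Open sets of ties propagate.* Let $W\subseteq\Omega$ be nonempty, open and convex, and let $y\ne z$ tie throughout $W$. We claim:

**(G)** There is an open ball $N$ around $y$ such that any $w\in N$ that ties with $y$ at one point of $W$ ties with $y$ throughout $W$.

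Choose a small full-dimensional simplex $O\subset\Omega$, with $p_y$ in its interior, at whose vertices $y$ is better than $z$. Since $T$ is open, we can choose $N\subseteq T(O)$ so small that every $w\in N$ is better than $z$ at these vertices.

Suppose that $\Delta_{yw}$ takes both signs on $W$ for some $w\in N$. This is an open condition on $w$, so by Step 2 we may assume that $(y,w)$ and $(z,w)$ are both thin. Their tie hyperplanes meet $W$ and agree there, because $\Delta_{yw}=\Delta_{zw}$ on $W$. Hence they coincide. The first meets $O$, since $O$ contains points of $T^{-1}(y)$ and of $T^{-1}(w)$. The second misses $O$, since all the vertices lie strictly on one side of it. This is a contradiction.

Now suppose that $w\in N$ and $\Delta_{yw}(q)=0\ne\Delta_{yw}(q')$ with $q,q'\in W$. Then $w\ne y$, so $w\ne T(q)$. By (F), a small change of $w$ gives $\Delta_{yw}$ opposite signs at $q$ and $q'$, which was just excluded. This proves (G). It has the following consequence.

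**(H)** Let $q\in W$, and let $\Phi(\cdot,q)$ be constant on a connected set $\Sigma\subseteq Y$. If two distinct points of $\Sigma$ tie throughout $W$, then all points of $\Sigma$ do.

Indeed, the points of $\Sigma$ that tie with those two throughout $W$ form a nonempty closed subset of $\Sigma$. Each of them ties throughout $W$ with a different output, so the subset is open in $\Sigma$ by (G).

*Step 5: Every pair is thin.* Suppose that $y\ne z$ tie on an open ball $W_0$, which contains the closed ball of center $q$ and radius $r>0$. Take $N$ from (G), and let

$$\Lambda=\{w\in N:\Phi(w,q)=\Phi(y,q)\}.$$

By (F), $N\setminus\Lambda$ is disconnected. We use two facts from dimension theory [19, Chs. II and IV]. A locally compact, totally disconnected subset of $\mathbb R^k$ has dimension at most zero. A set of dimension at most $k-2$ cannot disconnect an open ball of $\mathbb R^k$. Since $k\ge2$, it follows that $\Lambda$ contains a connected set $\Sigma$ with more than one point. By (G), all points of $\Sigma$ tie throughout $W_0$.

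Fix distinct $a,b\in\Sigma$ and a point $p_a$. Let $w\to a$ within $\Sigma\setminus\{a\}$. Since $T$ is open, we can choose $p_w\to p_a$. Put

$$\delta=\|p_w-p_a\|<r,\qquad u=(p_w-p_a)/\delta .$$

By (10), each separator $h$ of $(a,w)$ can be scaled to have slope one along $u$. Then $-\delta<h(p_a)<0$. By Step 3, there are such separators $h^+$ and $h^-$ vanishing at $q-ru$ and $q+ru$, respectively. Thus $h^\pm(q)=\pm r$.

The outputs $a$ and $w$ tie throughout the open convex set

$$W=\{p\in\Omega: h^-(p)<0<h^+(p)\}. \tag{11}$$

This set contains $q$. It also contains $m=p_a+(\delta/r)(q-p_a)$, because

$$h^\pm(m)=(1-\delta/r)\,h^\pm(p_a)\pm\delta .$$

By (H), $a$ and $b$ tie at $m$. Letting $\delta\to0$, they tie at $p_a$, which contradicts (10).

All pairs are therefore thin, and Steps 2 and 3 give $h_{yz}$. Its continuity follows from uniqueness, Step 1, and the compactness of the unit sphere. ■

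### C. Triples of Outputs

Three distinct outputs are *linked* if they all tie at some point of $\Omega$.

*Lemma 2:*

1. For distinct $y,z,w$, the functions $h_{yz}$ and $h_{yw}$ are linearly independent.
2. For fixed $y$ and a two-dimensional subspace $\Pi\subset\mathcal A$, the outputs $z$ with $h_{yz}\notin\Pi$ are dense in $Y$.
3. Being linked is an open condition. For a linked triple,
$$h_{yz}=\alpha h_{yw}+\beta h_{wz},\qquad\alpha,\beta>0. \tag{12}$$
4. For $y\ne z$ there are two further outputs $a,b$ such that all four triples in $\{a,b,y,z\}$ are linked and $h_{ab},h_{ay},h_{az}$ are independent.

*Proof:* 1) Otherwise the two hyperplanes coincide. Then $z$ and $w$ tie on this hyperplane, so it is that of $(z,w)$ as well. By (10), it strictly separates each two of the three points $p_y,p_z,p_w$, which is impossible.

2) By 1), the map $z\mapsto h_{yz}$ is a continuous injection. It cannot send a ball of dimension $k\ge2$ into the unit circle of $\Pi$.

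3) Let the triple tie at $p$. The functions $h_{yw}$ and $h_{wz}$ vanish at $p$ and are independent, so their linear parts are independent. Hence a common zero in $\Omega$ persists under small perturbations.

Since $\Delta_{yz}=\Delta_{yw}+\Delta_{wz}$, the function $h_{yz}$ vanishes on their common zero set near $p$. It is therefore a linear combination of them. Near $p$ there are points where either one of them is zero and the other is positive. At these points $h_{yz}>0$, so both coefficients are positive.

4) Let $y,z$ tie at $p$. Small punctured balls around $y$ are connected, so by (F) each contains an output that ties with $y$ at $p$. Choose two distinct such outputs $a,b$, different from $z$. All four triples are then linked. By 1), 2) and 3), a small change of $b$ gives the independence and keeps the triples linked. ■

### D. Local Solutions

A *chart* is a pair of continuous maps $f:U\to\mathcal A$ and $g:V\to\mathcal A$, on disjoint nonempty open subsets of $Y$, such that

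$$f(y)-g(z)\ \text{ is a positive multiple of }h_{yz}\quad\text{for all }(y,z)\in U\times V. \tag{13}$$

We call it a chart *at* each point of $U\times V$. Exchanging $f$ and $g$, or applying one homothety to both, gives another chart. By Lemma 2.1, $f$ and $g$ are injective. A homothety is thus determined by its effect on $f$, or on $g$, over any nonempty open set.

*Lemma 3:* There is a chart at every pair of distinct outputs. Two charts on the same $U\times V$ differ by a homothety.

*Proof:* Given the pair, take $a,b$ from Lemma 2.4. The properties stated there persist for $(y,z)$ in a product $U\times V$ of small disjoint balls that avoid $a$ and $b$. For $w\in U\cup V$, (12) gives

$$h_{ba}=\alpha(w)h_{bw}+\beta(w)h_{wa},$$

with positive continuous coefficients. Define

$$F(w)=\beta(w)h_{wa}=h_{ba}+\alpha(w)h_{wb}. \tag{14}$$

For $(y,z)\in U\times V$,

$$F(y)-F(z)=\beta(y)h_{ya}+\beta(z)h_{az}=\alpha(y)h_{yb}+\alpha(z)h_{bz}. \tag{15}$$

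This vector lies in both of the planes

$$\Pi_a=\operatorname{span}(h_{ya},h_{az}),\qquad\Pi_b=\operatorname{span}(h_{yb},h_{bz}).$$

By (12), so does $h_{yz}$. The planes are distinct, because $h_{ab}$ lies in $\Pi_a+\Pi_b$ by (12) but not in $\Pi_a$. Hence $F(y)-F(z)$ is a multiple of $h_{yz}$. The multiple is positive, since both vectors have positive coordinates in the basis $h_{ya},h_{az}$. The restrictions of $F$ to $U$ and $V$ form a chart.

Now let $(f,g)$ and $(\tilde f,\tilde g)$ be charts on any common $U\times V$. Then

$$\tilde f(y)-\tilde g(z)=\lambda(y,z)\,(f(y)-g(z))$$

with $\lambda$ positive and continuous. Take $y_1\ne y_2$ in $U$ and $z_1,z_2$ in $V$. Write $e_{ij}=f(y_i)-g(z_j)$ and $\lambda_{ij}=\lambda(y_i,z_j)$. The identity $e_{11}-e_{21}-e_{12}+e_{22}=0$ and its analog for the second chart give

$$(\lambda_{11}-\lambda_{22})e_{11}-(\lambda_{21}-\lambda_{22})e_{21}-(\lambda_{12}-\lambda_{22})e_{12}=0. \tag{16}$$

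By Lemma 2.1, $e_{11}$ and $e_{21}$ are independent. By Lemma 2.2, $e_{12}$ lies outside their span for a dense set of $z_2$. For these $z_2$ we get $\lambda_{11}=\lambda_{22}$, so $\lambda$ is constant by continuity. Finally, $\tilde f(y)-\lambda f(y)=\tilde g(z)-\lambda g(z)$ for all $y$ and $z$, so both sides equal one fixed element of $\mathcal A$. ■

### E. The Global Solution

A germ at $y$ of a map into $\mathcal A$ is *admissible* if it is the germ of one of the two maps of some chart.

Fix $y$. By Lemma 3, the charts at $(y,z)$ determine a germ at $y$ up to homothety. This class of germs is locally constant in $z$, because one chart serves all nearby $z$. Since $Y\setminus\{y\}$ is connected, any two admissible germs at $y$ differ by a homothety, which is unique by injectivity.

Call a map on an open set *admissible* if all its germs are. Two admissible maps on a connected open set differ by a single homothety, since the homothety relating their germs is locally constant.

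We now construct an admissible map on $Y$. Fix $o\in Y$ and an admissible germ $\gamma$ at $o$. For every $y\ne o$ there is a chart $(f,g)$ at $(y,o)$ in which $g$ has germ $\gamma$. By Lemma 3, the maps $f$ of any two such charts agree where both are defined. They give an admissible map on $Y\setminus\{o\}$.

Repeat this with another point $o'$. The two maps differ by one homothety on the connected set $Y\setminus\{o,o'\}$. After correcting one of them, we obtain an admissible, hence continuous, map $C:Y\to\mathcal A$.

For $y\ne z$, normalize a chart at $(y,z)$ so that $f=C$ near $y$. Then $g=H\circ C$ near $z$ for some homothety $H$. By Lemma 3, $H$ depends only on $(y,z)$, and it is locally constant. The set of distinct pairs is connected, so $H$ is the same for all of them.

Exchanging the two maps and normalizing again gives the chart $(C,H^{-1}\circ C)$ at $(z,y)$. Hence $H=H^{-1}$. Writing $H(h)=\lambda h+c$ with $\lambda>0$, we get $\lambda=1$ and $c=0$.

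Therefore $C_y-C_z$ is a positive multiple of $h_{yz}$ for all $y\ne z$. By Lemma 1, this is (c′). ■

## Appendix C
## Proof of Proposition 2

Enumerate as $\ell_1,\ell_2,\dots$ the affine functions $p_1+p_j/24-t$, with $1\le j\le L$ and $t\in[0,2]$ rational. They satisfy $|\ell_i|\le2$ on $S$. Any two distinct points of $S$ give strictly opposite signs to one of them. Define

$$G_y(p)=\sum_{i:\ \ell_i(y)<0}100^{-i}\,\ell_i(p). \tag{17}$$

Then $G_y$ is affine, $|G_y|\le2/99$ on $S$, and $G_p(p)<G_y(p)$ for $y\ne p$.

Split $S$ into

$$R_-=\{y_1\le\tfrac14\},\qquad R_0=\{\tfrac14<y_1<\tfrac34\},\qquad R_+=\{y_1\ge\tfrac34\}.$$

Let $K_y(p)$ equal $p_1-\frac14$, $0$, or $\frac34-p_1$ for $y$ in these three sets, respectively. Then $K_p(p)\le K_y(p)$. So $\Psi(y,p)=K_y(p)+G_y(p)$ is affine in $p$ and is uniquely minimized at $y=p$.

Let $Z=\{p\in S:\frac13\le p_1\le\frac23\}$ and $Z_0=\{p\in S:\frac25\le p_1\le\frac35\}$, and fix $q\in Z_0$. Take a continuous $\theta:S\to[0,1]$ equal to one on $Z_0$ and to zero outside $Z$. Put $\rho(p)=(1-\theta(p))p+\theta(p)q$, so that $\rho(Z)\subseteq Z$. Define

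$$\Phi(y,p)=\begin{cases}\Psi(y,p),&y\in R_0,\\ K_y(p)+G_y(\rho(p)),&y\in R_-\cup R_+.\end{cases} \tag{18}$$

This function is bounded and continuous in $p$.

We first show that $\Phi$ and $\Psi$ compare $y\ne z$ in the same way, unless one lies in $R_-$ and the other in $R_+$. This is clear if $p\notin Z$ or if $y,z\in R_0$. For $p\in Z$, two cases remain.

1. Exactly one output lies in $R_0$. Then $|K_y(p)-K_z(p)|\ge1/12>4/99$, so $K$ decides both comparisons.
2. Both lie in $R_-$, or both in $R_+$. Let $i$ be the first index that occurs in exactly one of the sums $G_y$, $G_z$. Its threshold satisfies $t\le7/24$ in the first case and $t>3/4$ in the second. Hence $\ell_i$ has constant sign on $Z$, with $|\ell_i|\ge1/24$. The later terms of $G_y-G_z$ total at most $100^{-i}\cdot2/99$ in absolute value, and $2/99<1/24$. So $G_y-G_z$ has the same strict sign at $p$ and at $\rho(p)$.

Now let $y\in R_-$ and $z\in R_+$. Then $\Delta_{yz}(p)$ has the sign of the affine function

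$$2p_1-1+G_y(q)-G_z(q). \tag{19}$$

Indeed, the two are equal on $Z_0$. Elsewhere $|2p_1-1|>1/5>4/99$, so both have the sign of $2p_1-1$. In particular, $\Delta_{yz}(y)<0<\Delta_{yz}(z)$. This proves properties 1) and 2).

Suppose finally that $\Phi$ is equivalent to a family of affine functions $C_y$. For $y\in R_-$ and $z\in R_+$, (19) shows that $C_y-C_z$ depends on $p_1$ alone. The same then holds for $C_y-C_{y'}$ with $y,y'\in R_-$. Since $L\ge3$, we can choose $y\ne y'$ with $y_1=y'_1$. But $C_y-C_{y'}$ must be negative at $y$ and positive at $y'$, a contradiction. ■
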